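# Self-learning Machines without Time-Reversal Symmetry: a Sharp Threshold for Hamiltonian Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Echo Backpropagation lets an unknown physical system produce its own gradient update. It assumes a time-reversal-invariant Hamiltonian and an exact time-reversal operation. We replace both assumptions by one inequality. The *defect* Λ of a device measures how much a round trip stretches and rotates differences between fields. For every Λ < π, a preset sequence of echoes and linear operations gives the correct update to relative accuracy δ. This holds for nonlinear devices and error signals of any size, and takes $e^{O(1/\sqrt{\pi-\Lambda})}\ln(1/\delta)$ round trips, whatever the number of parameters. Near π, this is optimal up to the constant in the exponent, even with ideal mirrors and arbitrary measurement and feedback. At Λ = π, the worst-case cost becomes proportional to the number of parameters.

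## I. Introduction

Physical hardware can evaluate large nonlinear maps quickly and in parallel. Training it is harder. A digital model of the device is never exact, and testing the parameters one at a time forfeits the parallelism.

López-Pastor and Marquardt [1] addressed this with Hamiltonian Echo Backpropagation (HEB). The fields cross a nonlinear core, receive a weak error signal, are phase conjugated, and cross the core again. Their main theorem says that, after a second conjugation,

$$\Phi(T)-\Phi(-T)=-i\epsilon\,\nabla_{\Phi^*(-T)}C \tag{1}$$

to first order in the signal strength $\epsilon$, where $C$ is the cost. The Hamiltonian can be unknown, but it must be time-reversal invariant. Static errors in the conjugation must be calibrated away.

In this work we determine how far both requirements can be relaxed. An imperfect echo still contains the correct update, distorted by a map that the machine can apply again. We show when that distortion can be removed at a cost independent of the size of the device, and how large the cost is.

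After reviewing earlier work, we describe the procedure and state the results. We then prove the guarantee and the lower bounds, and comment on implementation.

## II. Echo learning and symmetry

#### Definitions: circuits and protocols

A *pass* is one forward or return transit through the device. A *round trip* is one of each.

An *echo circuit* is a preset sequence of round trips and linear combinations of stored fields. Its coefficients are real numbers, the same for every mode. It involves no measurement or state-dependent decision, so it qualifies as self-learning in the sense of [1].

Our lower bounds apply to the larger class of *protocols*. A protocol knows the cost function, prepares arbitrary fields, and measures all outputs exactly. It may be adaptive and randomized, with unlimited computation.

#### Earlier extensions

Pourcel and Ernoult [2] extended HEB to sequences. Its Lagrangian formulation admits damping whose sign can be controlled [3]. Bösch et al. [4] replaced ordinary reciprocity by known intertwining relations, combined with a generalized time-reversal mirror for nonlinear trajectories. Related constructions cover $\mathcal{PT}$-symmetric and other structured nonreciprocal systems [5]. Dauphin and Pourcel [6] proved that reversibility and a self-adjointness condition are necessary and sufficient for their single-echo estimator to be exact.

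These guarantees rest on exact structural identities. Ours allows an unknown violation of finite size. We keep the Hamiltonian core and terminal cost of [1], and escape the converse in [6] by using several echoes.

#### Methods we borrow

Iterated time reversal is used for inverse filtering of linear waves [7]. Our simplest circuit is Zarantonello's iteration [8]. Nested contractions occur in continuation methods and inexact resolvent methods [9].

Our chord multipliers form the scaled relative graph of [10]. The logarithmic distance, and its threshold π, appear in work on the Magnus expansion [11].

The lower bounds adapt the reduction of adaptive algorithms to Krylov methods [12, 13]. Theorem 3 is a Hamiltonian realization of the known difficulty of solving linear systems without the transpose [13]. Theorem 2 needs a new construction, because a symplectic black box also supplies its inverse transpose.

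## III. Overview of the corrected echo

### A. Requirements

**Hamiltonian core.** The forward pass is Hamiltonian. No symmetry is assumed.

**Return path.** A fixed physical process takes output fields back to the input. It may be unknown, nonlinear and lossy, as happens with imperfect mirrors.

**Defect below π.** We know an upper bound Λ < π on the defect defined in Sec. IV C. This is all the circuit knows about the device.

**Linear operations.** Outside the core, classical fields can be stored, copied, scaled and added.

### B. Basic steps

1. Keep a copy of the initial fields and run the forward pass.
2. Inject the error signal and run the return path. Store the resulting echo.
3. Send trial fields on round trips without an error signal. Correct them by fixed linear combinations, so that their echo approaches the stored one.
4. Apply the decay step of [1] to the final learning field.

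Only the storage and step 3 are added to HEB.

## IV. The corrected echo

### A. Dynamical variables and Hamiltonian

Write the state as $x=(q,p)\in\mathbb R^{2n}$, with $\Phi=(q+ip)/\sqrt2=(\Theta,\Psi)$. The positions $q=(\theta,\psi)$ comprise the learning and evaluation variables. Set

$$J(q,p)=(p,-q),\qquad R(q,p)=(q,-p).$$

Hamilton's equations read $\dot x=J\nabla H$, and $R$ is phase conjugation. We assume that $H$ and $C$ are smooth, with flows $F_t$ and $K_\epsilon$ defined for all times.

The forward pass is $F=F_T$, and the cost as a function of the input is $\mathcal C=C\circ F$. We denote the return path by $B$ and the round trip by

$$E=B\circ F.$$

*Ideal mirrors* means $B=RFR$. If in addition $H\circ R=H$, then $E$ is the identity.

### B. The exact update as a goal

Define $z_\epsilon=F^{-1}K_\epsilon F(x)$. Since $F$ is symplectic, $DF^{-1}J=J\,DF^{\mathsf T}$. Hence

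$$\frac{dz_\epsilon}{d\epsilon}=J\nabla\mathcal C(z_\epsilon),\qquad z_0=x. \tag{2}$$

This is the usual transformation law for Hamiltonian flows, and its first-order term is Eq. (1). We aim to produce $z_\epsilon$. The echo stored in step 2 is instead

$$y=BK_\epsilon F(x)=E(z_\epsilon). \tag{3}$$

### C. Introducing the defect

For nonzero vectors, let

$$\ell(u,v)=\sqrt{\ln^2(|v|/|u|)+\angle(u,v)^2},$$

with the angle in $[0,\pi]$. The **defect** of a map $E$ is

$$\Lambda(E)=\sup_{u\ne v}\ell\big(u-v,\;E(u)-E(v)\big),$$

taken to be infinite if $E$ is not injective.

With ideal mirrors, the defect is controlled by the symmetry-breaking energy $V=H-H\circ R$:

$$\Lambda(E)\le\int_0^T\operatorname{Lip}\big(\nabla(V\circ F_t)\big)\,dt. \tag{4}$$

For a passive linear core $H=\Phi^\dagger h\Phi$, the right side is the nonreciprocal phase $T\|h-h^{\mathsf T}\|$.

### D. Summarizing the results

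Throughout, $\alpha=\pi-\Lambda$.

**Theorem 1 (corrected echo).** There is an absolute constant $c$ with the following property. For $0\le\Lambda<\pi$ and $0<\delta\le1/2$, there is an echo circuit, depending only on Λ and δ, with at most

$$e^{c/\sqrt\alpha}\ln(1/\delta)$$

round trips, whose output $z$ satisfies the following for all $n,H,C,B$ and $x$.

(a) If $\Lambda(E)\le\Lambda$, then $|z-z_\epsilon|\le\delta|z_\epsilon-x|$ for every $\epsilon$.

(b) If $E$ is differentiable at $x$ and merely $\Lambda(DE(x))\le\Lambda$, then

$$z=x+\epsilon u+o(\epsilon),\qquad |u-J\nabla\mathcal C(x)|\le\delta|\nabla\mathcal C(x)|.$$

For $\Lambda<\pi/2$, a circuit with $k+1$ round trips achieves both conclusions with $\delta=\sin^k\Lambda$.

At Λ = 0 this last circuit outputs $y$, and we recover the theorem of [1]. The proof uses only that $F$ is symplectic, so it also covers time-dependent cores.

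In the next two theorems, the Hamiltonians are quadratic and time independent, the mirrors are ideal, and the cost is linear in the output $\psi$. The gradient $\nabla\mathcal C$ is a unit vector with only θ components.

**Theorem 2 (cost below the threshold).** Let $0<\Lambda<\pi$ and $m=\lfloor1/(100\sqrt\alpha)\rfloor$. Take either $\rho=\sin(\Lambda/2)$ or, if $m\ge2$, $\rho=\exp(-2^{1-m})$. For every $k\ge1$ and $\delta<\rho^k$, there is a distribution of costs and devices, all of defect at most Λ, on which every protocol with $2k$ passes misses the gradient by more than δ with probability at least 0.9.

In particular, $2^{m-1}\ln(1/\delta)$ round trips are necessary when $m\ge2$. The optimal size-independent cost is therefore

$$\boxed{\;\exp\!\big[\Theta\big((\pi-\Lambda)^{-1/2}\big)\big]\,\ln(1/\delta)\qquad(\Lambda\uparrow\pi).\;}$$

**Theorem 3 (the threshold is sharp).** For every $P$, there is a distribution of passive cores with $P$ learning modes and $P$ evaluation modes for which the right side of (4) is at most π. On it, every protocol with $N$ passes has mean squared gradient error at least $1-2N/P$.

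For the first-order statement with an arbitrary return path, we also obtain the exact rate. Let

$$S_\Lambda=\{e^\lambda:\lambda\in\mathbb C,\ |\lambda|\le\Lambda\},$$

and let $g(\Lambda)$ be the Green function of $\widehat{\mathbb C}\setminus S_\Lambda$ evaluated at the points $0$ and $\infty$.

**Theorem 4 (exact rate).** Fix $0<\Lambda<\pi$. As $\delta\to0$, the least number of round trips that guarantees Theorem 1(b) is $(1+o(1))\ln(1/\delta)/g(\Lambda)$. General protocols cannot improve the leading term. As $\Lambda\uparrow\pi$,

$$\ln\frac1{g(\Lambda)}\sim\frac{\pi^{5/2}}{\sqrt{2(\pi-\Lambda)}}.$$

## V. Analysis of the corrected echo step

### A. Geometry of the defect

With the line element $|dv|/|v|$, punctured Euclidean space is the product of a line and a unit sphere. Its geodesic distance is $\ell$. Thus $\ell(u,v)\le\Lambda$ exactly when a path joins $u$ to $v$ in unit time with $|\dot\gamma|\le\Lambda|\gamma|$.

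This inequality survives direct sums of paths. A direct sum of maps of defect at most Λ therefore has defect at most Λ. Inversion and orthogonal conjugation preserve the defect.

To a pair $u\ne v$ we attach the *chord multiplier* $w=e^{s+i\varphi}$, where $e^s$ is the length ratio of $E(u)-E(v)$ to $u-v$, and $\varphi$ is their angle. If $\Lambda(E)\le\Lambda$, then $w\in S_\Lambda$. For real $a,b$,

$$|a(E(u)-E(v))+b(u-v)|=|aw+b|\,|u-v|. \tag{5}$$

To prove (4), let $\tilde F_t$ be the flow of $H\circ R$. Since $RJR=-J$, we have $RF_tR=\tilde F_t^{-1}$, and so $E^{-1}=F_T^{-1}\tilde F_T$. Put $\xi(t)=F_t^{-1}\tilde F_t(x)$. Differentiating $F_t(\xi(t))=\tilde F_t(x)$ gives

$$\dot\xi=-DF_t^{-1}J\nabla V(F_t\xi)=-J\nabla(V\circ F_t)(\xi).$$

The difference $v$ of two solutions obeys $|\dot v|\le\operatorname{Lip}(\nabla(V\circ F_t))|v|$. Integrating $|\dot v|/|v|$ proves (4).

If $H$ conserves $|x|$, as in a Kerr medium, the same argument applies inside any ball centered at the origin. It then bounds $\Lambda(DE(x))$ using only Lipschitz constants on that ball.

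### B. Defect below π/2

Start at $z=x$ and repeat

$$z\leftarrow z+\cos\Lambda\,\big(y-E(z)\big). \tag{6}$$

By (3) and (5), each step multiplies $|z-z_\epsilon|$ by $|1-w\cos\Lambda|$, where $w=e^{s+i\varphi}$ and $s^2+\varphi^2\le\Lambda^2$.

Expanding the square shows that this factor is at most $\sin\Lambda$ exactly when $\cosh s\cos\Lambda\le\cos\varphi$. That inequality follows from

$$\ln\frac{\cos\varphi}{\cos\Lambda}=\int_\varphi^\Lambda\tan t\,dt\ge\frac{\Lambda^2-\varphi^2}2\ge\frac{s^2}2\ge\ln\cosh s.$$

Hence $k$ steps give (a) with $\delta=\sin^k\Lambda$.

### C. Defect below π

Beyond π/2, the correction $y-E(z)$ can point away from the solution. We instead approach $E$ through the maps $E+\mu I$. Let

$$d(\mu)=\operatorname{dist}(-\mu,S_\Lambda),$$

which is positive for all $\mu\ge0$ because Λ < π. Set

$$\mu_0=4e^\Lambda,\qquad \mu_{j+1}=\max\{0,\ \mu_j-d(\mu_j)/5\},\qquad E_j=E+\mu_jI.$$

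Let $j_*$ be the first index with $\mu_{j_*}=0$. We define routines that improve a trial solution $z$ of $E_j(z)=b$:

- $\mathsf W_0(z,b)$ returns $z+(b-E_0(z))/\mu_0$.
- $\mathsf W_{j+1}(z,b)$ performs $z\leftarrow\mathsf W_j\big(z,\ b+(\mu_j-\mu_{j+1})z\big)$ twice and returns $z$.

The routine $\mathsf W_j$ is an echo circuit with $2^j$ round trips. We claim that, for all $z$ and $b$,

$$|b-E_j(\mathsf W_j(z,b))|\le\tfrac14|b-E_j(z)|. \tag{7}$$

For $j=0$ and $z'=\mathsf W_0(z,b)$, the new residual is $E(z)-E(z')$. Its norm is at most $e^\Lambda|z'-z|=\frac14|b-E_0(z)|$.

Assume (7) at level $j$. Put $\Delta=\mu_j-\mu_{j+1}$, $b'=b+\Delta z$ and $z'=\mathsf W_j(z,b')$. The initial residuals at the two levels agree:

$$r:=b-E_{j+1}(z)=b'-E_j(z).$$

By (5) and the induction hypothesis,

$$d(\mu_j)|z'-z|\le|E_j(z')-E_j(z)|\le\tfrac54|r|.$$

Since $\Delta\le d(\mu_j)/5$, we obtain

$$|b-E_{j+1}(z')|=|b'-E_j(z')+\Delta(z'-z)|\le\tfrac14|r|+\tfrac14|r|.$$

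Each repetition halves the residual, which proves (7) at level $j+1$.

Now start at $z=x$ and apply $z\leftarrow\mathsf W_{j_*}(z,y)$ a total of $k$ times. The map $E$ changes distances by factors in $[e^{-\Lambda},e^\Lambda]$, so (3) and (7) give

$$|z-z_\epsilon|\le e^{2\Lambda}4^{-k}|x-z_\epsilon|. \tag{8}$$

### D. Counting the round trips

For $w=e^\lambda\in S_\Lambda$ and real $s$, choose the sign in $\xi=\lambda-s\mp i\pi$ so that $|\operatorname{Im}\xi|\le\pi$. Then

$$|w+e^s|=e^s|1-e^\xi|\ge e^s(1-e^{-|\xi|}).$$

The inequality is trivial if $|1-e^\xi|\ge1$. Otherwise it follows from the power series of the principal logarithm.

For $|s|\le5$, we have $|\xi|\ge\sqrt{s^2+\pi^2}-\Lambda\ge\alpha+s^2/10$. Using $(1-e^{-t})^{-1}\le1+1/t$ gives

$$\frac{e^s}{d(e^s)}\le1+\frac1{\alpha+s^2/10}\qquad(|s|\le5). \tag{9}$$

The function $d$ is 1-Lipschitz. Every interval $[\mu_{j+1},\mu_j]$ except possibly the last therefore contributes at least $1/6$ to $\int d\mu/d(\mu)$. The interval $[0,e^{-5}]$ contributes less than 1, since $d\ge e^{-\pi}-e^{-5}$ there. As $\mu_0<e^5$, Eq. (9) yields

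$$j_*\le1+6\int_0^{\mu_0}\frac{d\mu}{d(\mu)}\le1+6\Big(11+\pi\sqrt{10/\alpha}\Big)\le67+\frac{60}{\sqrt\alpha}.$$

By (8), $1+2^{j_*}\lceil\log_4(e^{2\pi}/\delta)\rceil$ round trips suffice. Since $\alpha\le\pi$, this proves (a).

For (b), note that at $\epsilon=0$ every residual vanishes, so both circuits evaluate $E$ only at $x$. Differentiate the circuit at $\epsilon=0$. By the chain rule, the derivatives follow the same circuit with map $DE(x)$, starting point $0$, and right side $DE(x)J\nabla\mathcal C(x)$. The preceding estimates apply to this linear map. This completes the proof of Theorem 1. ∎

## VI. Analysis of the limits

### A. At the threshold

We prove Theorem 3. Let $O$ be a Haar-distributed orthogonal $P\times P$ matrix, and let

$$F(\Theta,\Psi)=(\Psi,O\Theta),\qquad C=\langle b,\psi\rangle,\qquad |b|=1. \tag{10}$$

Then $\nabla_\theta\mathcal C=O^{\mathsf T}b$.

The map $F$ applies one real orthogonal matrix to both $q$ and $p$. Choose a sign in each invariant plane or line of that matrix so that the remaining rotation angle is at most π/2. This writes it as $\sigma e^a$, where σ is a symmetric involution, $a$ is antisymmetric, $[\sigma,a]=0$ and $\|a\|\le\pi/2$. Thus $F$ is the time-one map of the passive Hamiltonian

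$$H=\tfrac\pi4\big[q^{\mathsf T}(I-\sigma)q+p^{\mathsf T}(I-\sigma)p\big]+p^{\mathsf T}aq.$$

Here $V=2p^{\mathsf T}aq$, so the right side of (4) is $2\|a\|\le\pi$.

With ideal mirrors $B=F$, and $N$ passes reveal at most $2N$ products $Ov_i$. Fix the protocol's random seed. We may assume that $2N\le P$ and that there are exactly $2N$ orthonormal queries.

Each answer is uniform on the unit sphere orthogonal to the earlier answers. The answers therefore form a uniformly random orthonormal frame. Given them, the mean of $O^{\mathsf T}b$ is $\sum_iv_i\langle Ov_i,b\rangle$, whose expected squared norm is $2N/P$. The least mean squared error is consequently $1-2N/P$. ∎

### B. A bound for devices with hidden mode bases

Let $Z$ be a segment or a closed Jordan region, and let $G$ be the Green function of $\Omega=\widehat{\mathbb C}\setminus Z$. Let $X_\pm(\zeta)$ be rational $m\times m$ matrices with at most simple poles, all in a finite set $\Pi\subset\Omega$. Suppose their first rows vanish at $\zeta_0\in\Omega\setminus\Pi$. Put

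$$\kappa=\sum_{\omega\in\Pi}G(\zeta_0,\omega).$$

**Lemma 5.** Given $k\ge1$ and $\delta<e^{-k\kappa}$, there are a finite list of points $\zeta_l\in Z$ and a unit vector $e$ with the following property. Regard $\mathbf X_\pm=\bigoplus_lX_\pm(\zeta_l)$ as real matrices. For independent Haar orthogonal matrices $Q_1,Q_2$, set

$$O=Q_2Q_1^{\mathsf T},\qquad Y_\pm=Q_1\mathbf X_\pm Q_2^{\mathsf T},\qquad b=Q_2e.$$

Consider any algorithm that is given $b$ and has $2k$ adaptive rounds, each of at most four simultaneous products with $O$, $Y_+$ or $Y_-$. With probability at least 0.9, its output is farther than δ from $O^{\mathsf T}b=Q_1e$.

*Proof.* We first bound what can be built from $b$ alone. Let $\mathcal R$ be the space of rational functions with poles only in Π, each of order at most $k$. Let ν be harmonic measure for Ω at $\zeta_0$.

If $f\in\mathcal R$ and $f(\zeta_0)=1$, then $\ln|f|-k\sum_\omega G(\cdot,\omega)$ is subharmonic in Ω. Hence $\int\ln|f|\,d\nu\ge-k\kappa$, and Jensen's inequality gives

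$$\int|f|^2d\nu\ge e^{-2k\kappa}. \tag{11}$$

The space $\mathcal R$ is finite dimensional. By Carathéodory's convex hull theorem, we may replace ν by finitely many weights $\nu_l$ at points $\zeta_l$ without changing its Gram matrix on $\mathcal R$.

Take $\mathcal H=\bigoplus_l\mathbb C^m$ as a real space. Let $e$ have $l$-th block $(\sqrt{\nu_l},0,\dots,0)$. Let $\mathcal V_j$ be the real span of the vectors obtained by applying words of lengths $1,\dots,j$ in $\mathbf X_\pm$ to $e$, with $\mathcal V_0=0$.

For $v\in\mathcal V_k$, the first entries of the blocks of $e-v$ are $\sqrt{\nu_l}f(\zeta_l)$, for some $f\in\mathcal R$ with $f(\zeta_0)=1$. By (11),

$$\operatorname{dist}(e,\mathcal V_k)\ge e^{-k\kappa}. \tag{12}$$

To handle other queries, repeat the list $M$ times and keep $e$ in the first copy of $\mathcal H$. Fix the algorithm's seed and reveal $Q_1,Q_2$ only as needed. At any stage, $Q_i$ has been revealed on a subspace $\mathcal K_i$ and is Haar distributed subject to that restriction. Initially $\mathcal K_1=0$ and $\mathcal K_2=\mathbb Re$.

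In each round, first reveal the required preimages $Q_i^{\mathsf T}v$ of all queries. If $v\notin Q_i\mathcal K_i$, this adds to $\mathcal K_i$ a uniformly random orthogonal direction. We generate that direction by projecting a fresh standard Gaussian vector. Then reveal the answers. An $O$ query adds a vector of $\mathcal K_1$ to $\mathcal K_2$, and a $Y_\pm$ query adds a vector of $\mathbf X_\pm\mathcal K_2$ to $\mathcal K_1$. At the end, reveal $Q_1^{\mathsf T}\hat u$ for the output $\hat u$.

This uses at most $8k+1$ independent Gaussian vectors $g_i$, which we draw in advance. Let

$$\mathcal G=\Big\{\sum_iA_ig_i:\ A_i\in\operatorname{End}(\mathcal H)\Big\},$$

where each $A_i$ acts identically on all copies. This space is invariant under $\mathbf X_\pm$. By induction, after round $t$,

$$\mathcal K_1\subset\mathcal V_{\lceil t/2\rceil}+\mathcal G,\qquad \mathcal K_2\subset\mathbb Re+\mathcal V_{\lfloor t/2\rfloor}+\mathcal G.$$

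Therefore $|\hat u-Q_1e|\ge\operatorname{dist}(e,\mathcal V_k+\mathcal G)$.

Finally let $M\to\infty$. By the law of large numbers, $|\sum_iA_ig_i|^2/M\to1$ uniformly on the finite-dimensional sphere $\sum_i\|A_i\|_F^2=1$. The component in the first copy stays bounded in probability, uniformly on that sphere. So the least angle between $\mathcal G$ and the first copy tends to π/2 in probability.

The distance from $e$ to $\mathcal V_k+\mathcal G$ is at least the distance in (12) times the sine of this angle. The law of $\mathcal G$ does not depend on the algorithm, so one large $M$ works for all algorithms. ∎

### C. Below the threshold

We prove Theorem 2. Let $m\ge2$ and index the basis of $\mathbb C^m$ by $j=0,\dots,m-1$. Define a truncated creation operator by

$$Le_j=\sqrt{(j+1)/m}\;e_{j+1}\quad(j<m-1),\qquad Le_{m-1}=0.$$

Put $L_\pm=L\pm L^{\mathsf T}$, $\beta=1/(100m)$, and

$$U(\zeta)=\operatorname{diag}\Big(\frac{2^j+i\zeta}{2^j-i\zeta}\Big),\qquad X_\pm(\zeta)=U(\zeta)(I+\beta L_+)^{\pm1}.$$

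Take $Z=[-\tau,\tau]$ with $\tau=2^{m-1}$. On $Z$, the unitary $U$ has eigenvalues that come exponentially close to $-1$. The weak coupling $\beta L_+$ opens a much larger gap.

**Lemma 6.** For $\zeta\in Z$, both $X_\pm(\zeta)$ have defect at most $\pi-2\beta^2$.

The proof is in Appendix A. Our choice of $m$ gives $\beta^2\ge\alpha$, so these defects are at most Λ.

The first rows vanish at $\zeta_0=i$, and the poles are $-i2^j$. The map $\zeta=\frac\tau2(\eta+\eta^{-1})$ takes the unit disk onto Ω. With $\sinh a=1/\tau$ and $\sinh a_j=2^j/\tau$, the points $i$ and $-i2^j$ correspond to $-ie^{-a}$ and $ie^{-a_j}$. Hence

$$G(i,-i2^j)=\ln\frac{\cosh((a+a_j)/2)}{\cosh((a-a_j)/2)}\le\frac{aa_j}2\le\frac{2^j}{2\tau^2}, \tag{13}$$

where we used $\tanh t\le t$. Summing gives $\kappa\le2^{1-m}$.

For the other choice of ρ, use the scalars $X_\pm=(1+i\zeta)/(1-i\zeta)$ with $\tau=\tan(\Lambda/2)$. Their defect on $Z$ is at most Λ, and the equality in (13) gives $e^{-\kappa}=\sin(\Lambda/2)$.

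It remains to build the device. In both cases $X_-=(X_+^\dagger)^{-1}$ on $Z$, so Lemma 5 provides matrices with $Y_-=Y_+^{-\mathsf T}$. In the splitting into learning and evaluation variables, put

$$A=\begin{pmatrix}0&Y_+\\O&0\end{pmatrix},\qquad A^{-\mathsf T}=\begin{pmatrix}0&Y_-\\O&0\end{pmatrix}.$$

Conjugation by $Q_1\oplus Q_2$ identifies $A$ with $\begin{pmatrix}0&\mathbf X_+\\I&0\end{pmatrix}$. This matrix is complex linear and invertible, so it has a logarithm. Thus $A$ has a real logarithm.

The Hamiltonian $H=p^{\mathsf T}(\log A)q$ has time-one map $F(q,p)=(Aq,A^{-\mathsf T}p)$. This commutes with $R$, so ideal mirrors give $B=F$ and $E=F^2$. The map $E$ is orthogonally conjugate to $\mathbf X_+\oplus\mathbf X_+\oplus\mathbf X_-\oplus\mathbf X_-$, and has defect at most Λ.

For $C=\langle b,\psi\rangle$, the gradient is $\nabla_\theta\mathcal C=O^{\mathsf T}b$. One pass is one round of Lemma 5, which proves the theorem. ∎

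## VII. Illustration and implementation considerations

Take any reversible nonlinear core that is invariant under polarization rotations, and add a uniform Faraday rotation of angle $\vartheta\le\pi/2$ per pass. The two flows commute. With ideal mirrors, $E$ is a rotation by $2\vartheta$, so $\Lambda=2\vartheta$.

Even after the free echo is subtracted, the HEB displacement makes an angle $2\vartheta$ with the correct one. Beyond 45° per pass, their overlap is negative. Theorem 1 applies at every angle below 90°, the angle of an ideal gyrator. It uses only a bound on the defect and does not need to know that the distortion is a rotation.

The practical regime is moderate defect. At $\Lambda=\pi/6$, each additional round trip in (6) halves the error bound. If each step also adds an error of norm at most σ, the accumulated extra error is at most $\sigma/(1-\sin\Lambda)$.

The guarantees have limits. The forward pass must be Hamiltonian, and the external linear operations are assumed accurate. Errors are measured relative to the full update, including its Ψ components. Sensitive dynamics can amplify a small symmetry-breaking term into a large defect. Finally, the lower bounds are worst-case statements, so a device with larger defect may still be trainable through a known symmetry.

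## VIII. Conclusions

Exact time-reversal symmetry is the zero-defect case of a wider class of devices in which echoes give the learning update at a cost independent of size. That class extends to every defect below π, and no worst-case guarantee of this kind holds at π. The cost diverges exponentially in $(\pi-\Lambda)^{-1/2}$.

We determined the constant in this exponent for weak error signals and arbitrary return paths. Its exact value for ideal mirrors, and for finite error signals, remains open.

## Appendix A: Proof of Lemma 6

We use a positive commutator estimate in the spirit of Mourre [14]. Note that $\|L_\pm\|\le2$ and

$$L^{\mathsf T}L-LL^{\mathsf T}=\tfrac1mI-e_{m-1}e_{m-1}^{\mathsf T}. \tag{A1}$$

Fix $\zeta\in Z$ and a unit vector $v$. Let $r=|X_+v|$, so that $|r-1|\le2\beta\le0.02$. Let φ be the real angle between $v$ and $X_+v$. Put $\Gamma=I+U^\dagger$ and

$$f=U^\dagger(X_+v+rv)=(1-r)v+\beta L_+v+r\Gamma v. \tag{A2}$$

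Then $|f|=2r\cos(\varphi/2)\le r(\pi-\varphi)$. We will show that $|f|\ge8\beta^2$, and for this we may assume $|f|\le\beta$.

The diagonal entries of Γ are $\gamma_j=2/(1+i\zeta2^{-j})$. They have four properties:

- Their imaginary parts have a common sign.
- $\operatorname{Re}\gamma_j=|\gamma_j|^2/2$.
- Neighboring moduli differ by a factor of at most 2.
- $|\gamma_{m-1}|\ge1$.

Let $\Sigma=\sum_j|\gamma_j||v_j|^2$. Equation (A2) gives $r|\operatorname{Im}\langle v,\Gamma v\rangle|\le|f|$ and $r|\Gamma v|\le5\beta$. By the first two properties,

$$r\Sigma\le r|\operatorname{Im}\langle v,\Gamma v\rangle|+\tfrac r2|\Gamma v|^2\le|f|+13\beta^2. \tag{A3}$$

The last two properties give $|v_{m-1}|^2\le\Sigma$ and, with $v_{-1}=v_m=0$,

$$|\langle L_-v,\Gamma v\rangle|\le\sum_j|\gamma_j||v_j|\big(|v_{j-1}|+|v_{j+1}|\big)\le2\sqrt2\,\Sigma\le3\Sigma.$$

Now pair (A2) with $L_-v$. We have $\operatorname{Re}\langle L_-v,v\rangle=0$, and (A1) gives $\operatorname{Re}\langle L_-v,L_+v\rangle=1/m-|v_{m-1}|^2$. Using (A3) and $\beta\le r$,

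$$2|f|\ge\frac\beta m-\beta\Sigma-3r\Sigma\ge100\beta^2-4|f|-52\beta^2.$$

Thus $|f|\ge8\beta^2$, and so $\pi-\varphi\ge7\beta^2$. Since $\ln^2r\le5\beta^2$,

$$\ell(v,X_+v)^2\le5\beta^2+\pi(\pi-7\beta^2)\le\pi^2-16\beta^2\le(\pi-2\beta^2)^2.$$

Finally, $X_-(\zeta)^{-1}=(I+\beta L_+)U(-\zeta)$ is unitarily conjugate to $X_+(-\zeta)$. Hence $X_-$ obeys the same bound. ∎

## Appendix B: Proof of Theorem 4

Write $S=S_\Lambda$, $\Omega=\widehat{\mathbb C}\setminus S$ and $g=G(0,\infty)$. Since Λ < π, the set $S$ is a closed Jordan region.

**Lower bound.** Apply Lemma 5 with $Z=S$, $X_\pm(\zeta)=\zeta$, $\Pi=\{\infty\}$ and $\zeta_0=0$, so that $\kappa=g$. Use the core and cost (10), with the return path $B(\Theta,\Psi)=(Y_+\Psi,\Theta)$.

The round trip acts as $Q_1\mathbf X_+Q_1^{\mathsf T}$ on both quadratures of Θ and as the identity on Ψ. Its defect is at most Λ. So no protocol with $2k$ passes guarantees an accuracy $\delta<e^{-kg}$.

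**Upper bound.** Let $\mathsf M=DE(x)$. Its complexification is $\mathsf M\oplus\mathsf M$ as a real map, and so has defect at most Λ. For a complex unit vector $v$ with chord multiplier $w$,

$$|\mathsf Mv|=|w|,\qquad \operatorname{Re}\langle v,\mathsf Mv\rangle=\operatorname{Re}w,\qquad |\operatorname{Im}\langle v,\mathsf Mv\rangle|\le|\operatorname{Im}w|.$$

Expanding the square gives $|(\mathsf M-\zeta)v|\ge\min\{|w-\zeta|,|\bar w-\zeta|\}$. Therefore

$$\|(\mathsf M-\zeta)^{-1}\|\le1/\operatorname{dist}(\zeta,S)\qquad(\zeta\notin S).$$

We use the Bernstein–Walsh theorem [15] in the following form. There are polynomials $f_k$ of degree at most $k$, with $f_k(0)=1$, such that $(\max_S|f_k|)^{1/k}\to e^{-g}$. Moreover, $|f_k(\zeta)|\le e^{kG(\zeta,\infty)}\max_S|f_k|$ outside $S$. Since $S$ is symmetric, we may take real coefficients.

Cauchy's formula on the level curve $G(\cdot,\infty)=t$ now gives

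$$\|f_k(\mathsf M)\|\le c_{t,\Lambda}\,e^{kt}\max_S|f_k|$$

for every $t>0$, uniformly in $\mathsf M$ and in the dimension. Hence $\|f_k(\mathsf M)\|\le e^{-k(g-o(1))}$ uniformly.

Write $f_k(\zeta)=1-\zeta\sum_{j<k}c_j\zeta^j$ and $r=y-E(x)$. Start with $v=c_{k-1}r$. For $j=k-2,\dots,0$, perform

$$v\leftarrow c_jr+E(x+v)-E(x),$$

and output $x+v$. This takes $k+1$ round trips. Its first-order displacement is $(I-f_k(\mathsf M))J\nabla\mathcal C(x)$, which matches the lower bound.

**Asymptotics.** Give Ω its hyperbolic metric of curvature $-1$, with density $\lambda_\Omega$. If $\mathsf d$ is the distance from $0$ to $\infty$, then $e^{-g}=\tanh(\mathsf d/2)$. By reflection symmetry, the geodesic is the negative real axis:

$$\mathsf d=\int_{-\infty}^\infty e^s\lambda_\Omega(-e^s)\,ds.$$

The parts with $|s|\ge1$ contribute $O(1)$ by the Schwarz–Pick lemma, because Ω contains fixed spherical neighborhoods of their closures.

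For $|s|\le1$, put $s=\sqrt\alpha\,t$ and use the local coordinate $w=-e^s(1+\alpha\eta)$. For fixed $t$, uniformly for bounded η,

$$|\operatorname{Log}w|^2-\Lambda^2=2\pi\alpha\Big(1+\frac{t^2}{2\pi}-|\operatorname{Im}\eta|\Big)+O(\alpha^{3/2}).$$

In this coordinate, Ω therefore converges in the kernel sense to the strip $|\operatorname{Im}\eta|<1+t^2/(2\pi)$. Carathéodory's kernel theorem [16] says that the normalized Riemann maps then converge locally uniformly. (To apply it, first send a fixed point outside the closed strip to infinity.) The hyperbolic densities at $\eta=0$ thus converge:

$$\alpha e^s\lambda_\Omega(-e^s)\longrightarrow\frac{\pi/2}{1+t^2/(2\pi)}.$$

Schwarz–Pick also gives $\lambda_\Omega(-\mu)\le2/d(\mu)$. By (9), the left side is at most $4/(1+t^2/10)$ for small α and $|s|\le1$. Dominated convergence yields

$$\sqrt\alpha\,\mathsf d\longrightarrow\int_{-\infty}^\infty\frac{(\pi/2)\,dt}{1+t^2/(2\pi)}=\frac{\pi^{5/2}}{\sqrt2}.$$

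Since $g\sim2e^{-\mathsf d}$, the theorem follows. ∎

## References

1. V. López-Pastor and F. Marquardt, *Self-learning machines based on Hamiltonian echo backpropagation*, Phys. Rev. X **13**, 031020 (2023); arXiv:2103.04992.
2. G. Pourcel and M. Ernoult, *Learning long range dependencies through time reversal symmetry breaking*, arXiv:2506.05259.
3. G. Pourcel, D. Basu, M. Ernoult and A. Gilra, arXiv:2506.06248.
4. C. Bösch, Y. Gediz, C. C. Wanjura and H. E. Türeci, *Unifying physical backpropagation*, arXiv:2608.11585.
5. Z. Li, L. J. Fernández-Alcázar, Z. Lin and T. Kottos, arXiv:2608.16056; C. Li et al., arXiv:2610.34637; L. J. Fernández-Alcázar et al., arXiv:2610.34815.
6. A. S. Dauphin and G. Pourcel, *Echo learning enables biologically plausible temporal credit assignment*, arXiv:2612.01652.
7. G. Montaldo, M. Tanter and M. Fink, J. Acoust. Soc. Am. **115**, 768 (2004); B. L. G. Jonsson et al., SIAM J. Appl. Math. **64**, 1954 (2004).
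8. E. H. Zarantonello, *Solving functional equations by contractive averaging*, Mathematics Research Center report, Madison (1960).
9. Yu. L. Gaponenko, USSR Comput. Math. Math. Phys. **26** (1986), on the parameter-extension method; A. Alacaoglu, D. Kim and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems*, ICML (2024).
10. E. K. Ryu, R. Hannah and W. Yin, *Scaled relative graphs*, Math. Program. **194** (2022).
11. P. C. Moan and J. Niesen, *Convergence of the Magnus series*, arXiv:math/0609198; G. Lakos, *Convergence estimates for the Magnus expansion II*, arXiv:1910.03328.
12. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, arXiv:2304.02599; O. Shamir, arXiv:2609.10874; C. Chen et al., arXiv:2611.31955.
13. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.
14. E. Mourre, Commun. Math. Phys. **78**, 391 (1981).
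15. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995), Sec. 5.5. For its use in matrix iterations, see T. A. Driscoll, K.-C. Toh and L. N. Trefethen, SIAM Rev. **40**, 547 (1998).
16. Ch. Pommerenke, *Boundary Behaviour of Conformal Maps* (Springer, 1992), Sec. 1.4.
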